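# On the Near-Optimality of Trees Generated by ID3 for All Read-Once DNFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Brutzkus, Daniely and Malach proved that the TopDown variant of ID3 has optimal error at every tree size for read-once DNFs with two terms under the uniform distribution. They conjectured that it is near-optimal for most read-once DNFs under product distributions. We determine its worst-case behavior with no restriction on the number of terms. Under the uniform distribution, the largest excess error of TopDown over the best tree of the same size $t$ is $\Theta(\log\log\log t/\log t)$. When the literals have probabilities in an interval $[\alpha,\beta]\subset(0,4/5)$, the largest excess error converges to an explicit constant, which is zero only if $\alpha=\beta$. Over all product distributions it converges to $1/2$. For the BestFirst variant of ID3, it converges to $1/2$ already under the uniform distribution.

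## 1. Introduction

ID3 (Quinlan, 1986) and its successors grow a decision tree one split at a time, and are usually stopped long before the tree represents the target. It is therefore natural to ask how the tree obtained after $t$ splits compares with the best tree of size $t$.

Brutzkus, Daniely and Malach (2019) studied this question for the TopDown variant of Kearns and Mansour (1999). They called the excess error, averaged over iterations, the mean iteration statistical consistency (MIC). They proved that it is zero for conjunctions under product distributions, and for two-term read-once DNFs under the uniform distribution. For more terms they gave experimental evidence, and conjectured near-optimality in most cases under product distributions.

In this work we analyze read-once DNFs with any number of terms. Under the uniform distribution, we prove that the excess error and the MIC of TopDown are $O(\log\log\log t/\log t)$. The constant does not depend on the dimension, the number of terms or their widths. We also prove a matching lower bound. Thus exact optimality does not extend to all read-once DNFs, and the triple logarithm is necessary.

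For product distributions with literal probabilities in $[\alpha,\beta]\subset(0,4/5)$, we show that the worst-case MIC converges to $2^{-1/\kappa}-1/2$ for an explicit $\kappa=\kappa(\alpha,\beta)$. The worst-case form of the conjecture therefore holds asymptotically when all literals have the same probability, and fails on every such interval of positive length. Finally, we prove a separation between TopDown and BestFirst, which Brutzkus et al. observed in experiments.

## 2. Related Work

The closest work is that of Brutzkus et al. (2019). Their two-term theorem is exact. Our theorems cover every number of terms, with an error term that we prove unavoidable. Fiat and Pechyony (2004) showed that, under the uniform distribution, the fully grown ID3 tree of a read-once DNF has minimum size. That size can be exponential in the number of terms, and their result does not address smaller trees.

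Blanc, Lange and Tan (2020b) proved the strongest earlier comparison with the best size-$s$ tree that we know to apply here. For monotone (or unate) targets under the uniform distribution, TopDown comes within $\varepsilon$ of that tree after $s^{O(\log s)/\varepsilon^2}$ splits. For read-once DNFs we reduce this to $\tilde O(s/\varepsilon^3)$ splits, and to exactly $s$ splits once $s$ is large in terms of $\varepsilon$. For general monotone targets, a superpolynomial overhead is necessary (Blanc et al., 2020a,b). Soltani Moakhar et al. (2026) analyze influence-based splitting under product distributions. Their size bounds depend on the depth of an exact tree for the target.

Our proofs use several existing ideas. The comparison argument in Lemma 5.3 is a form of the stochastic optimality of shortest-job-first scheduling (Weber, 1982; Chang et al., 1994). Ranking terms by probability per unit cost comes from sequential testing (Boros and Ünlüyurt, 2000). Describing a greedy tree by a threshold is familiar from Tunstall coding. We prove the versions that we need.

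## 3. Preliminaries

**Distributional Assumptions:** The target $f$ is a nonconstant read-once DNF, and $\mathcal D$ is a product distribution on $\{0,1\}^n$. After flipping coordinates, we may assume that all literals are positive. The *weight* of a literal is the probability that it is true. We write $a(C)$ for the probability that a term $C$ is true. Let $z=\Pr[f=0]$, and let $\mu$ be $\mathcal D$ conditioned on $f=0$. The variables of different terms remain independent under $\mu$, and $\Pr_\mu[\cdot]\le \Pr_{\mathcal D}[\cdot]/z$. Logarithms, and the binary entropy $H$, are in base 2.

**Decision Trees:** The size $|T|$ of a tree is its number of internal nodes. For a node $v$, let $p(v)$ be the probability of reaching it. Let $q(v)=\Pr[f=1\mid v]$ and $z(v)=1-q(v)$. A term is *live* at $v$ if the path to $v$ has not falsified it. Leaves carry majority labels, so a split never increases the error $E(T)$. A leaf $l$ has $\mu$-probability $p(l)z(l)/z$, which gives

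$$E(T)=z\,\mathbb E_{l\sim\mu}\Big[\min\Big\{1,\frac1{z(l)}-1\Big\}\Big].\tag{1}$$

In particular, $E(T)\le z$.

**Algorithm:** The *gain* of a variable at $v$ is its mutual information with $f$, conditioned on reaching $v$. We measure gains in nats, which does not affect the algorithm. TopDown repeatedly performs the split that maximizes $p(v)$ times the gain. As in Brutzkus et al., probabilities are computed exactly. Ties are broken arbitrarily.

Let $T_t$ be the tree after $t$ splits. Let $T_\infty$ be the tree at which all leaves become pure, and put $T_t=T_\infty$ from then on. For an internal node $v$ of $T_\infty$, let $W(v)$ be the weighted gain of its split. A *subtree* of $T_\infty$ contains the root unless stated otherwise.

## 4. Worst-Case Mean Iteration Statistical Consistency

Let $OPT(t)$ be the least error of a tree of size at most $t$. Following Brutzkus et al., put

$$\epsilon_t=E(T_t)-OPT(t),\qquad \mathrm{MIC}(t^*)=\frac1{t^*}\sum_{t=1}^{t^*}\epsilon_t .$$

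**Definition 4.1.** For a class of pairs $(f,\mathcal D)$, let $\bar\epsilon_t$ and $\overline{\mathrm{MIC}}(t)$ be the suprema of $\epsilon_t$ and $\mathrm{MIC}(t)$ over the class.

To bound these quantities we need not follow the exact order of the splits. For $\lambda>0$, let $U_\lambda$ be the subtree of $T_\infty$ in which a node is internal if it and all its ancestors have $W\ge\lambda$.

**Lemma 4.2.** *We have $U_\lambda=T_{|U_\lambda|}$ and $|U_\lambda|\le1/\lambda$.*

*Proof.* If the current tree is a proper subtree of $U_\lambda$, one of its leaves has $W\ge\lambda$. The next split therefore has $W\ge\lambda$ and belongs to $U_\lambda$. The size bound holds because all weighted gains sum to at most $\ln2$. ∎

## 5. Read-Once DNFs and Uniform Distribution

### 5.1 Setup and Additional Notations

In this section $\mathcal D$ is uniform. Let the terms have widths $w_1\le\dots\le w_k$, and define

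$$a_j=2^{-w_j},\qquad z_j=\prod_{i\ge j}(1-a_i),\qquad q_j=1-z_j,\qquad \rho=1+\ln(1/z).$$

For $j>k$ we have $z_j=1$ and $q_j=0$. Note that $\sum_j a_j\le\rho$, so $a_j\le\rho/j$. Also $z\rho\le 1$ and $z\rho^2=O(1)$.

For $0\le m\le k$, put $e_m=z\min\{1,1/z_{m+1}-1\}$. By (1), this is the error after evaluating the $m$ narrowest terms. The differences $\delta_m=e_{m-1}-e_m$ satisfy

$$0\le\delta_m\le2za_m,\qquad \sum_{m>N}\delta_m=e_N\le z.\tag{2}$$

The upper bound on $\delta_m$ follows from $\min\{2,(1-a_m)u\}\ge(1-a_m)\min\{2,u\}$ with $u=1/z_m$.

Let $X(w)$ take the value $i\in\{1,\dots,w\}$ with probability $2^{-i}/(1-2^{-w})$. Under $\mu$, this is the number of tests needed to falsify a term of width $w$.

### 5.2 Main Result

**Theorem 5.1.** *Consider all read-once DNFs under the uniform distribution.*

1. *As $t\to\infty$, both $\bar\epsilon_t$ and $\overline{\mathrm{MIC}}(t)$ are*
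$$\Theta\Big(\frac{\log\log\log t}{\log t}\Big).$$
2. *For every such DNF, $s\ge1$ and $0<\varepsilon<1$, we have $E(T_t)\le OPT(s)+\varepsilon$ whenever $t\ge128\,s\,\varepsilon^{-3}\log^2(8s/\varepsilon)$.*

We compare TopDown and the optimal tree with a common benchmark. First we describe $T_\infty$ (Lemma 5.2). Then we show that no small tree is much better than the benchmark (Lemma 5.3), and that TopDown is not much worse (Proposition 5.4). Proposition 5.5 gives the matching example. These four statements are proved in Appendix A.

**Lemma 5.2.** *The internal nodes of $T_\infty$ are partitioned into* blocks. *A $j$-block is a chain of $w_j$ nodes that tests one term. The root starts the only $1$-block. For $j<k$, the $0$-child of every node in a $j$-block starts a $(j+1)$-block. Put*

$$g_j=\frac{z_{j+1}a_j^2}{(1-a_j)q_j},\qquad\text{so that}\qquad \frac{za_j^2}{q_j}\le g_j\le\frac{2a_j^2}{q_j}\le2a_j.$$

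*If a $j$-block starts at depth $d$, its first node has $W<2^{-d}g_j$, and all its nodes have $W\ge2^{-d-1}g_j$.*

An input drawn from $\mu$ visits one $m$-block for each $m$. Let $S_m$ be the number of tests it makes in its first $m$ blocks, so that its $m$-block starts at depth $S_{m-1}$. Then $S_m$ is a sum of independent variables $X(w_1),\dots,X(w_m)$. Probabilities involving $S_m$ are always under $\mu$.

If $T$ is a subtree made of whole blocks, (1) and (2) give

$$E(T)=\sum_m\delta_m\Pr\nolimits_\mu[\text{the input's }m\text{-block is not in }T].\tag{3}$$

For other subtrees, completing the partial blocks gives a lower bound on the error, and deleting them gives an upper bound. Our benchmark is the tree of all blocks that start at depth at most $d$. Its error is

$$R(d)=\sum_m\delta_m\Pr[S_{m-1}>d].$$

**Lemma 5.3.** *For all integers $s,d\ge0$, there are numbers $0\le\pi_m\le\Pr[S_{m-1}>d]$ such that*

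$$\sum_m\pi_m\le \frac{s2^{-d}}z\qquad\text{and}\qquad OPT(s)\ge R(d)-\sum_m\delta_m\pi_m .$$

**Proposition 5.4.** *Let $L=\log t$ be large, $z\ge1/L$ and $d=\lceil\log(t/z)\rceil$. Then $E(T_t)\le R(d)+O(\log\log L/L)$.*

**Proposition 5.5.** *Let $L=\log t^*$ be large, and let $f$ have $\lfloor L/2\rfloor$ terms of width $\lceil\log L\rceil$. Then $\epsilon_t=\Omega(\log\log L/L)$ for all $t^*/2\le t\le t^*$.*

*Proof of Theorem 5.1.* For part 1, let $L=\log t$. If $z<1/L$, then $\epsilon_t<1/L$. Otherwise apply Lemma 5.3 with $s=t$ and $d=\lceil\log(t/z)\rceil$, so that $\sum_m\pi_m\le1$. For $m\ge L/4$ we have $\delta_m\le8z\rho/L\le8/L$. For $m<L/4$, concentration of $S_{m-1}$ (Lemma A.1) gives $\pi_m\le L^{-100}$. Hence $OPT(t)\ge R(d)-O(1/L)$, and Proposition 5.4 gives the upper bound on $\epsilon_t$.

The upper bound on $\mathrm{MIC}(t^*)$ follows by averaging, since the iterations $t\le\sqrt{t^*}$ contribute at most $1/\sqrt{t^*}$. Proposition 5.5 gives both lower bounds.

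For part 2, let $d=\lceil\log(2s/\varepsilon)\rceil$. Since $\delta_m\le z$, Lemma 5.3 gives $R(d)\le OPT(s)+\varepsilon/2$. The benchmark contains $m$-blocks only for $m\le d+1$. If $\delta_m\ge\varepsilon/(2(d+1))$, then $za_m\ge\varepsilon/(4(d+1))$. In that case the nodes of the benchmark's $m$-blocks, and all their ancestors, have

$$W\ge2^{-d-1}za_m^2\ge\frac{\varepsilon^3}{128s(d+1)^2}\ge\frac1t .$$

By Lemma 4.2, these blocks lie in $T_t$. The other indices $m\le d+1$ have $\sum\delta_m\le\varepsilon/2$. Thus (3) gives $E(T_t)\le R(d)+\varepsilon/2$. ∎

## 6. Read-Once DNFs and Product Distributions

### 6.1 Setup and Additional Notations

Fix $0<\alpha\le\beta<1$ such that either $\beta<4/5$ or $\alpha=\beta$. In this section all weights lie in $[\alpha,\beta]$. Implied constants and $o(1)$ terms may depend on $\alpha$, $\beta$ and a fixed $\eta\in(0,1)$, but not on the instance.

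Put $\varphi(p)=\sqrt{(1-p)/p}$ and $h(p)=H(p)/(1-p)$. The function $h$ is strictly increasing, by strict concavity of $H$. Define

$$K^-=\min_{p\in[\alpha,\beta]}\varphi(p)h(p),\qquad K^+=\max_{p\in[\alpha,\beta]}\varphi(p)\big(H(p)+p\,h(\beta)\big),\qquad \kappa=\frac{K^+}{K^-}.$$

Since $H(p)+ph(p)=h(p)$, we have $\kappa\ge1$, with equality exactly when $\alpha=\beta$.

For a term $C$ with weights $p_1\le\dots\le p_w$, define its *cost* and *priority* by

$$c(C)=\sum_{i=1}^wp_1\cdots p_{i-1}H(p_i),\qquad \sigma(C)=a(C)\varphi(p_1).$$

The empty term has cost zero. For a nonempty term, substituting $H(p_i)=(1-p_i)h(p_i)$ gives

$$(1-a(C))h(p_1)\le c(C)\le H(p_1)+p_1h(\beta).$$

Thus $c(C)=\Theta(1)$, and

$$(1-a(C))\,K^-\frac{a(C)}{c(C)}\le\sigma(C)\le K^+\frac{a(C)}{c(C)}.\tag{4}$$

A node is *clean* if its path has tested no variable of a live term.

### 6.2 Main Result

**Theorem 6.1.** *Over all read-once DNFs with weights in $[\alpha,\beta]$,*

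$$\lim_{t\to\infty}\bar\epsilon_t=\lim_{t\to\infty}\overline{\mathrm{MIC}}(t)=\gamma:=2^{-1/\kappa}-\frac12 .$$

The idea is that a good tree ranks terms by $a/c$, whereas TopDown ranks them by $\sigma$. By (4), the two rankings differ by a distortion of essentially at most $\kappa$. The next two lemmas make this precise, and the two propositions convert the distortion into an error gap. All four are proved in Appendix B.

**Lemma 6.2.** *Let $L=\log t$, $z\ge\eta$ and $0\le\theta\le L^{-3/4}$. Put $\Phi_\theta=\sum_C\min\{a(C),\theta c(C)\}$. Then*

$$OPT(t)\ge z\min\{1,e^{\Phi_\theta-\theta L}-1\}-o(1).$$

**Lemma 6.3.** *Let $L$ be large, and suppose that all terms have $a(C)\le L^{-1/2}$. At a clean node $v$ with $q(v)\ge\eta$, the tree $T_\infty$ selects a live term whose priority is at least $1-o(1)$ times the largest live priority. It then tests that term in ascending order of weights until the term is decided.*

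**Proposition 6.4.** *We have $\bar\epsilon_t\le\gamma+o(1)$.*

**Proposition 6.5.** *For every large $t^*$, there is an instance with $\epsilon_t\ge\gamma-o(1)$ for all $t^*/\log t^*\le t\le t^*$.*

*Proof of Theorem 6.1.* The two propositions give the first limit. Averaging them over $t\le t^*$ gives the second. ∎

For $[\alpha,1-\alpha]$, evaluating both expressions at $p=\alpha$ gives $\kappa\ge2(1-\alpha)$. Hence $\gamma>0.06$ for $[0.4,0.6]$ and $\gamma>0.1$ for $[0.3,0.7]$. These intervals are spanned by the weights in the experiments of Brutzkus et al.

**Corollary 6.6.** *Over all read-once DNFs and all product distributions, $\overline{\mathrm{MIC}}(t)\to1/2$.*

*Proof.* Take $\beta=1/2$ and let $\alpha\to0$. Then $K^+\ge2$ and $K^-\to0$, so $\gamma\to1/2$. No tree has error above $1/2$. ∎

## 7. Comparison with BestFirst

BestFirst (Shi, 2007) maximizes the gain without the factor $p(v)$. Brutzkus et al. showed that it can be suboptimal for two terms, and found experimentally that its MIC is larger than that of TopDown. Together with Theorem 5.1, the next result shows that the worst-case difference is asymptotically as large as possible. It is proved in Appendix C.

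**Theorem 7.1.** *Over all read-once DNFs under the uniform distribution, the worst-case MIC of BestFirst converges to $1/2$.*

## 8. Conclusion

Under the uniform distribution, TopDown is near-optimal for every read-once DNF, and we found the exact order of its worst-case excess error. Unequal weights create a constant worst-case gap, which we computed when all weights are below $4/5$.

Several questions remain. We do not know the limiting gap when $\alpha<\beta$ and $\beta\ge4/5$, where TopDown may leave a term partly tested. Our same-size bounds are asymptotic, and do not account for the very small gaps measured at $t\le100$. Finally, our counterexamples do not rule out the conjecture of Brutzkus et al. for randomly chosen instances.

# Supplementary Material

## A. Proofs for Section 5

### A.1 Proof of Lemma 5.2

Let $\zeta=z(v)$. Consider a variable in a live term whose conditional probability at $v$ is $a$, and put $b=a/(1-a)$. At the two children, $z(\cdot)$ equals $\zeta(1\pm b)$. The gain is therefore

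$$\zeta\,\psi(b)+(1-\zeta)\,\psi\Big(\frac{\zeta b}{1-\zeta}\Big),\tag{5}$$

where

$$\psi(u)=\frac{(1+u)\ln(1+u)+(1-u)\ln(1-u)}2=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}.$$

The gain increases strictly with $b$, and variables outside live terms have zero gain. So a narrowest live term is tested, as Fiat and Pechyony observed. After the answer 1, that term is satisfied or is the unique narrowest one. This gives the block structure.

We have $u^2/2\le\psi(u)<u^2$ on $(0,1]$. Hence $G(v)/2\le W(v)<G(v)$, where $G(v)=p(v)\zeta b^2/q(v)$. After $i$ ones in a $j$-block that starts at depth $d$, we have $a=2^ia_j$ and $q(v)=q_{j+1}+2^ia_jz_{j+1}\le2^iq_j$. Thus

$$G(v)=2^{-d-i}\frac{z_{j+1}4^ia_j^2}{(1-2^ia_j)q(v)}\ge2^{-d}g_j,$$

with equality for $i=0$. The bounds on $g_j$ follow from $z\le z_{j+1}\le1$, $a_j\le1/2$ and $a_j\le q_j$. ∎

### A.2 Proof of Lemma 5.3

We claim that for every read-once DNF, every tree and every $m\le k$,

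$$\Pr\nolimits_\mu[\text{the first }d\text{ tests falsify at least }m\text{ terms}]\le\Pr[S_m\le d].\tag{6}$$

We use three facts about $X(w)$. The probability that $X(w)=1$ decreases with $w$. Conditioned on $X(w)>1$, the variable $X(w)-1$ is distributed as $X(w-1)$. Finally, $X(w)$ stochastically dominates $X(w-1)$.

We prove (6) by induction on $d$. It is trivial if $m=0$ or $d=0$. Otherwise, apply the induction hypothesis to the restricted formulas at the children of the root. If the root variable is in no term, this gives the bound $\Pr[S_m\le d-1]$. Suppose that it is in a term of width $w$.

*Case 1: $w\le w_m$.* We may count this term among the first $m$. After either answer, what remains of these $m$ terms consists of narrowest live terms. By the second fact, the resulting bound is exactly $\Pr[S_m\le d]$.

*Case 2: $w>w_m$.* After either answer, the $m$ smallest widths are unchanged. The resulting bound is $\Pr[S_{m-1}+Y\le d]$. Here $Y$ is independent of $S_{m-1}$, equals 1 with probability $\Pr[X(w)=1]$, and is distributed as $1+X(w_m)$ otherwise. By the three facts, $Y$ dominates $X(w_m)$. This proves (6).

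Now take an optimal tree of size at most $s$, and let $N$ be the number of terms falsified at its leaf $l$. Partial testing only raises the probability of a live term, so $z(l)\le z_{N+1}$. By (1) and (2),

$$OPT(s)\ge\mathbb E_\mu[e_N]=\sum_m\delta_m\Pr\nolimits_\mu[N<m].$$

Let $\pi'_m$ be the $\mu$-probability that the $m$-th falsification occurs at an internal node of depth at least $d$. Each such node has $\mu$-probability at most $2^{-d}/z$, and its test falsifies at most one term. Hence $\sum_m\pi'_m\le s2^{-d}/z$. By (6),

$$\Pr\nolimits_\mu[N<m]\ge\Pr[S_m>d]-\pi_m'\ge\Pr[S_{m-1}>d]-\pi'_m.$$

The left side is also nonnegative, so we can take $\pi_m=\min\{\pi'_m,\Pr[S_{m-1}>d]\}$. ∎

### A.3 Proof of Proposition 5.4

We first collect estimates for $S_m$.

**Lemma A.1.** *Let $L$ be large, $z\ge1/L$, $B=\sqrt L\log L$ and $m\le\min\{k,2L\}$.*

1. *$\Pr[|S_m-2m|>B]\le L^{-100}$.*
2. *If $m\ge L/4$, then $\Pr[S_m=r]=O(L^{-1/2})$ for all $r$.*
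3. *If all widths equal $\lceil\log L\rceil$ and $|m-L/2|\le3\sqrt L$, then $\Pr[S_m=r]=\Omega(L^{-1/2})$ for all integers $r$ with $|r-L|\le\sqrt L$.*

*Proof.* We have $\mathbb EX(w_j)=2-w_ja_j/(1-a_j)$. Separating the widths at $2\log L$ gives

$$\sum_{j\le m}w_ja_j\le2\rho\log L+O(1)=O(\log^2L).$$

The variables $X(w)$ have uniformly exponential tails. Bernstein's inequality now bounds the probability in part 1 by $\exp(-\Omega(\log^2L))$.

For $w\ge2$, the values 1 and 2 have probabilities at least $1/2$ and $1/4$. Therefore

$$|\mathbb Ee^{\mathrm i\omega X(w)}|^2\le1-(1-\cos\omega)/4 .$$

At most $\log L$ terms have width 1, because $z\ge1/L$. For $m\ge L/4$, it follows that $|\mathbb Ee^{\mathrm i\omega S_m}|\le e^{-\Omega(L\omega^2)}$ on $[-\pi,\pi]$. Fourier inversion gives part 2.

In part 3, the summands have variance $2+o(1)$ and bounded third moments. So the characteristic function of $(S_m-\mathbb ES_m)/\sqrt m$ converges pointwise to $e^{-\omega^2}$. The preceding bound justifies dominated convergence in the inversion formula. Uniformly in $r$, we get

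$$\sqrt m\,\Pr[S_m=r]=(4\pi)^{-1/2}e^{-(r-\mathbb ES_m)^2/(4m)}+o(1).$$

Since $|r-\mathbb ES_m|=O(\sqrt L)$, part 3 follows. ∎

The first node of a $j$-block at depth $r$ has $\mu$-probability $2^{-r}z_j/z$. So the number of $j$-blocks starting at depth $r$ is

$$2^r\,(z/z_j)\Pr[S_{j-1}=r].\tag{7}$$

Define

$$A=\frac{4\rho}L,\qquad j_0=\lceil L/2-B\rceil,\qquad Q=\max\{q_{j_0},6AB\},\qquad \lambda=\frac{A^2\log^4L}{Qt},$$

and let $J=\{j\le k:|j-L/2|\le B\}$. For large $L$ we have $AB=o(1)$ and $L^{-2}\le t\lambda\le1$. Also $a_j\le A$ for $j\ge j_0$. We show that $|U_\lambda|\le t$ and then bound $E(U_\lambda)$. By Lemma 4.2, this suffices.

**Part 1: The gains in $J$.** We claim that

$$\sum_{j\in J}w_jg_j=O\big(A^2B\log^2L/Q\big).\tag{8}$$

For $j\in J$ we have $w_ja_j\le A\log(1/A)\le A\log L$. Hence $w_jg_j\le2A\log L\cdot a_j/q_j$. We also have $q_j-q_{j+1}=a_jz_{j+1}\le A$.

If $q_{j_0}\ge6AB$, then $q_j\ge Q/2$ throughout $J$. Thus $\sum_{J}a_j/q_j=O(AB/Q)$, which gives (8).

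Otherwise $Q=6AB$, and $z_{j+1}\ge1/2$ throughout $J$. Then $a_j/q_j\le2(q_j-q_{j+1})/q_j$. Sum this over the indices with $q_j\ge L^{-10}$, bounding the last summand by 2 and the others by $2\ln(q_j/q_{j+1})$. The total is $O(\log L)=O(AB\log L/Q)$. The remaining indices have $a_j\le q_j<L^{-10}$, and contribute $O(L^{-8})$ to the left side of (8). This proves the claim.

**Part 2: The size of $U_\lambda$.** Suppose that the first node of a $j$-block is internal in $U_\lambda$ and has depth $r$. Then $2^r\le g_j/\lambda\le tL^2$, and in particular $j\le r+1\le2L$. By (7),

$$|U_\lambda|\le\sum_{j\le\min\{k,2L\}}\ \sum_{r:\,2^r\le g_j/\lambda}w_j2^r\Pr[S_{j-1}=r].$$

Since $w_jg_j\le1$, part 1 of Lemma A.1 shows that the pairs with $|r-2(j-1)|>B$ contribute $o(t)$. The other pairs fall into three groups.

- If $j>L/2+B$, then $r>L+B-2$, which contradicts $2^r\le tL^2$.
- If $j<L/2-B$, then $r\le L-B$. Hence $w_j2^r\le w_j\sqrt{2^{L-B}g_j/\lambda}=O(tL2^{-B/2})$. These pairs contribute $o(t)$.
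- By part 2 of Lemma A.1 and (8), the pairs with $j\in J$ contribute
$$O\Big(\frac1{\lambda\sqrt L}\sum_{j\in J}w_jg_j\Big)=O\Big(\frac t{\log L}\Big).$$

Thus $|U_\lambda|\le t$ for large $L$.

**Part 3: The error of $U_\lambda$.** With $\mu$-probability at least $1-L^{-100}$, we have $S_{j-1}\le L-B$ for all term indices $j<j_0$. Assume this event. Fix $m$ with $a_m\ge L^{-2}$, and put

$$d_m=\log\frac{za_m^2}{2Q\lambda}=L-\log\frac2z-2\log\frac A{a_m}-4\log\log L .$$

Consider the input's $j$-block for some $j\le m$. If $j<j_0$, its nodes have $W\ge2^{B-L-1}L^{-5}\ge\lambda$. If $j\ge j_0$, they have $W\ge2^{-S_{m-1}-1}za_m^2/Q$. So the input's $m$-block lies in $U_\lambda$ unless $m\ge j_0$ and $S_{m-1}>d_m$.

The indices $m\le d+1$ with $a_m<L^{-2}$ have $\sum\delta_m=O(1/L)$. Therefore (3) gives

$$E(U_\lambda)-R(d)\le O(1/L)+\sum_{m\ge j_0,\ a_m\ge L^{-2}}2za_m\Pr[d_m<S_{m-1}\le d].$$

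Group this sum by width. Within one group, $d_m$ is constant and the values $S_{m-1}$ are distinct integers. The probabilities in the group of width $w$ therefore sum to at most

$$d-d_m+1=O\big(\rho+\log\log L+\log(2^wA)\big).$$

Multiply by $2z2^{-w}$ and sum over the widths with $2^{-w}\le A$. The result is

$$O\big(zA(\rho+\log\log L)\big)=O(\log\log L/L).\qquad∎$$

### A.4 Proof of Proposition 5.5

Write $w=\lceil\log L\rceil$ and $a=2^{-w}\in(1/(2L),1/L]$. Then $z\ge1-ka\ge1/2$, so $\delta_j=za/z_j\in[a/2,a]$. To each index $j$ associate $i=k-j+1$. We have $ia/2\le q_j\le ia$, and hence

$$\frac a{2i}\le g_j\le\frac{4a}i .$$

For a small constant $c_0>0$, put

$$\lambda=\frac{c_0\,wa\log L}{t^*\sqrt L},\qquad r_i=\Big\lfloor\log\frac a{4i\lambda}\Big\rfloor=L+O(\log L).$$

Every $j$-block starting at depth $r_i$ lies in $U_\lambda$. Indeed, for $0\le u<j$, the $(j-u)$-block on its path starts at depth at most $r_i-u$. The nodes of that block have

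$$W\ge\frac{2^{u-r_i}a}{4(i+u)}\ge\frac{2^ui}{i+u}\,\lambda\ge\lambda .$$

By (7) and part 3 of Lemma A.1,

$$|U_\lambda|\ge\sum_{i\le\sqrt L}\Omega\Big(\frac{wa}{i\lambda\sqrt L}\Big)=\Omega(t^*/c_0),$$

with an absolute implied constant. Fix $c_0$ so that $|U_\lambda|\ge t^*$. For $t\le t^*$, Lemma 4.2 gives $T_t\subseteq U_\lambda$. So every $j$-block begun by $T_t$ starts at depth at most $\lfloor\log(g_j/\lambda)\rfloor\le r_i+4$.

Now let $d=\lfloor\log(t^*/(4w))\rfloor$. The benchmark for $d$ has at most $2^{d+1}$ blocks, hence size at most $t^*/2$. For $t^*/2\le t\le t^*$, (3) gives

$$\epsilon_t\ge\sum_j\delta_j\big(\Pr[S_{j-1}\le d]-\Pr[S_{j-1}\le r_i+4]\big).$$

Put $i_0=\sqrt L/\log L$. Then $r_i+4-d=\log(i_0/i)+O(1)$. A summand can be negative only if $i=O(i_0)$. By part 2 of Lemma A.1, the negative summands have total absolute value

$$O\Big(\frac a{\sqrt L}\sum_{i=O(i_0)}\big(1+|\log(i_0/i)|\big)\Big)=O\Big(\frac a{\log L}\Big).$$

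For $\sqrt L\le i\le2\sqrt L$, the interval $(r_i+4,d]$ contains $\log\log L-O(1)$ integers. By part 3 of Lemma A.1, each has probability $\Omega(L^{-1/2})$. These summands total $\Omega(a\log\log L)$, which proves the proposition. ∎

## B. Proofs for Section 6

Write $I(v)=\log(1/p(v))$. A tree of size at most $2^L$ has at most $2^L+1$ leaves, so

$$\Pr\nolimits_{\mathcal D}[I(l)>L+\log L]\le2/L.\tag{9}$$

When a term $C$ is evaluated in ascending order of weights, the increase of $I$ under $\mathcal D$ has mean $c(C)$. Its variance is $O(1)$, since the number of tests has a geometric tail.

### B.1 Proof of Lemma 6.2

If $p\le p'$, then $H(p)+pH(p')\le H(p')+p'H(p)$, because $h$ is increasing. By adjacent exchanges, the ascending order minimizes the sum defining $c(C)$. So for every literal $x\in C$ of weight $p$,

$$c(C)\le H(p)+p\,c(C\setminus x).$$

It follows that

$$p\min\{a(C)/p,\ \theta c(C\setminus x)\}\ge\min\{a(C),\theta c(C)\}-\theta H(p).\tag{10}$$

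Take an optimal tree. We may assume that it tests only untested variables of live terms, since any other node can be replaced by one of its two branches without increasing the error. Let $\Phi(v)$ be the sum of $\min\{a,\theta c\}$ over the restricted live terms at $v$.

By (10), $\Phi(v)+\theta I(v)$ is a submartingale along the path of an input drawn from $\mathcal D$. Its increments are $O(\theta)$. Each test adds $\Omega(1)$ to $I$, so by (9) the path has length $O(L)$ with probability $1-o(1)$. Apply Azuma's inequality to the first $O(L)$ steps. With probability $1-o(1)$,

$$\Phi(l)\ge\Phi_\theta-\theta(L+\log L)-\theta L^{2/3}=\Phi_\theta-\theta L-o(1).$$

Since $z\ge\eta$, the same holds under $\mu$. Finally $z(l)\le e^{-\Phi(l)}$, and (1) gives the lemma. ∎

### B.2 Proof of Lemma 6.3

Consider any impure node $v$, and put $\zeta=z(v)$ and $q=q(v)$. Test a literal of weight $p$ in a live term of conditional probability $a$, and let $b=a/(1-a)$. The value $z(\cdot)$ changes by $\zeta b$ with probability $1-p$, and by $-\zeta b(1-p)/p$ with probability $p$. This change $u$ has variance $\zeta^2b^2\varphi(p)^2$. Since $a\le\min\{\beta,q\}$, it satisfies $|u|=O(\zeta a)=O(\zeta q)$.

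The gain is the expected binary relative entropy $\mathrm{KL}(\zeta+u\,\|\,\zeta)$. This relative entropy is at most $u^2/(\zeta q)$. By Taylor's theorem, it equals $u^2/(2\xi(1-\xi))$ for some $\xi$ between $\zeta$ and $\zeta+u$. Hence

$$\text{gain}=\Theta(\zeta a^2/q)\ \text{ always},\qquad \text{gain}=(1+o(1))\frac{\zeta a^2\varphi(p)^2}{2q}\ \text{ if }a=o(q).\tag{11}$$

Within one term, a literal of least weight has the largest gain. Brutzkus et al. proved this for conjunctions. In general, let $q'$ be the probability that $f=1$ after the term is falsified. The conditional entropy after the split is

$$H(q')+p\Big[H\Big(q'+\frac{q-q'}p\Big)-H(q')\Big],$$

which increases strictly with $p$ by strict concavity. Together with (11), this proves the claim about the selected term.

It remains to show that the term is not abandoned. Answers 1 only increase $q$. After $i\ge1$ such answers, if the term is undecided, its priority has been multiplied by

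$$\frac{\varphi(p_{i+1})}{p_1\cdots p_i\,\varphi(p_1)}\ge\frac{\varphi(\beta)}{\sqrt{p_1(1-p_1)}}.$$

The right side is at least $2\varphi(\beta)>1$ if $\beta<4/5$, and equals $1/\beta>1$ if $\alpha=\beta$. While the term has conditional probability at most $L^{-1/4}$, the second estimate in (11) shows that it is selected again. Once its probability is larger, the first estimate does. ∎

### B.3 Proof of Proposition 6.4

Fix $\eta$ and let $L=\log t$. We prove that $\epsilon_t\le\gamma+\eta+o(1)$, which suffices because $\eta$ is arbitrary.

**Part 1: All terms have $a(C)\le L^{-1/2}$.** We show that for every $\lambda\le2^{-L+L^{2/3}}$,

$$E(U_\lambda)\le OPT(t)+\gamma+\eta+o(1).\tag{12}$$

This is trivial if $z<\eta$, so assume $z\ge\eta$. Obtain $T^\circ$ by cutting each path of $T_\infty$ at the first clean node $v$ where one of the following holds:

1. $q(v)<\eta$.
2. The term selected at $v$ has probability less than $L^{-2}$.
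3. The falsified terms have total cost at least $L-L^{3/4}$.

By Lemma 6.3, $T^\circ$ evaluates one term at a time. Each path begins $O(L)$ terms, of total cost at most $L-L^{3/4}+O(1)$. Observed after each term, $I$ minus the total cost is a martingale under $\mathcal D$, and its final value has variance $O(L)$. So with probability $1-o(1)$, the leaf $l$ of $T^\circ$ has $I(l)\le L-L^{3/4}/2$.

Each proper ancestor $u$ of such a leaf has $z(u)\ge(1-\beta)\eta$, and tests a term of probability at least $L^{-2}$. By (11), $W(u)=\Omega(2^{-I(l)}L^{-4})$, which exceeds $\lambda$. Thus $l$ is a node of $U_\lambda$, and

$$E(U_\lambda)\le E(T^\circ)+o(1).$$

An input drawn from $\mu$ ends at a clean leaf $v$ of $T^\circ$. Let $M$ and $F$ be the sums of the original probabilities $a(C)$ over the live and the falsified terms at $v$, respectively. Then

$$z\le e^{-M-F},\qquad M+F\le\ln(1/\eta),\qquad z(v)=e^{-M+o(1)}.$$

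Put $\Psi(x)=z\min\{1,e^x-1\}$. By (1), it suffices to prove $\Psi(M)\le OPT(t)+\gamma+\eta+o(1)$ for each such $v$. We consider the first stopping condition that $v$ satisfies.

*Case 1.* Since $z\le z(v)$, we have $\Psi(M)\le q(v)+o(1)\le\eta+o(1)$.

*Case 2.* By Lemma 6.3, all live terms have probability $O(L^{-2})$. For $\theta=L^{-3/2}$ we therefore get $\Phi_\theta-\theta L\ge M-o(1)$. Lemma 6.2 gives $\Psi(M)\le OPT(t)+o(1)$.

*Case 3.* Let $\theta_0$ be the largest ratio $a/c$ of a live term. Every falsified term $C$ was preferred to that term. By Lemma 6.3 and (4),

$$a(C)\ge(1-o(1))\,\theta_0c(C)/\kappa .$$

Summing gives $F\ge(1-o(1))\theta_0L/\kappa$, and in particular $\theta_0=O(1/L)$.

Consider $\theta=\theta_0$ and $\theta=\theta_0/\kappa$. For both values, the falsified terms contribute at least $\theta_0L/\kappa-o(1)$ to $\Phi_\theta$. The live terms contribute at least $M$ and $M/\kappa$, respectively. So $\Phi_\theta-\theta L$ is at least $M-(\kappa-1)F-o(1)$ for the first value, and at least $M/\kappa-o(1)$ for the second. With $x=\min\{F,M/\kappa\}$, Lemma 6.2 gives

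$$OPT(t)\ge\Psi\big(M-(\kappa-1)x\big)-o(1).$$

If $M-(\kappa-1)x\ge\ln2$, the right side is $\Psi(M)-o(1)$. Otherwise,

$$\begin{aligned}\Psi(M)-\Psi\big(M-(\kappa-1)x\big)&\le e^{-F}\big(\min\{1,2e^{-M}\}-e^{-(\kappa-1)x}\big)\\&\le e^{-x}\min\{1,2e^{-\kappa x}\}-e^{-\kappa x}.\end{aligned}$$

For $x\le(\ln2)/\kappa$, the last expression is $e^{-x}-e^{-\kappa x}$. It is nondecreasing there, because $(\kappa-1)x\le1-1/\kappa\le\ln\kappa$, and it equals $\gamma$ at the endpoint. For larger $x$, the expression is $e^{-\kappa x}(2e^{-x}-1)\le\gamma$. This proves (12).

**Part 2: General formulas.** Again assume $z\ge\eta$. Cut each path of $T_\infty$ at the first node that is pure, or at which all live terms have conditional probability at most $L^{-1/2}$.

By (11), every test before the cut is in a term of conditional probability $\Omega(L^{-1/2})$. This applies to the first test in that term, so its original probability is also $\Omega(L^{-1/2})$. Since $\sum_Ca(C)\le\ln(1/\eta)$, there are $O(\sqrt L)$ such terms, each of width $O(\log L)$. Every cut node $v$ therefore has depth $O(\sqrt L\log L)$, and $p(v)\ge2^{-L^{2/3}}$.

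A proper ancestor $u$ of $v$ has $z(u)\ge\eta(1-\beta)^{\mathrm{depth}(u)}$. By (11), $W(u)\ge2^{-o(L)}\ge1/t$. Hence all cut nodes are nodes of $U_{1/t}$.

Below an impure cut node $v$, the tree $U_{1/t}$ is a threshold tree for the restricted formula $f_v$, with threshold $1/(tp(v))$. Applying (12) to each $f_v$, and using Lemma 4.2, we get

$$E(T_t)\le E(U_{1/t})\le\sum_vp(v)\,OPT_{f_v}(t)+\gamma+\eta+o(1).$$

Restricting an optimal tree for $f$ to each $v$ shows that the sum is at most $OPT(t)$. ∎

### B.4 Proof of Proposition 6.5

If $\alpha=\beta$, then $\gamma=0$ and there is nothing to prove. Assume $\alpha<\beta$, fix $\eta$, and let $L=\log t^*$. Let $p^-$ and $p^+$ attain $K^-$ and $K^+$. Put $c^-=h(p^-)$ and $c^+=H(p^+)+p^+h(\beta)$. The formula has two kinds of terms.

- There are $\lfloor L/c^-\rfloor$ *useful* terms. Each has probability $c^-\ln2/L$, and all its weights are $p^-+o(1)$.
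- There are $\lceil(1+\eta)L/c^+\rceil$ *decoys*. Each has probability $(1+\eta)K^-\ln2/(\varphi(p^+)L)$. One of its weights is $p^+$, and the others are $\beta-o(1)$.

Such terms exist, because as $a\to0$ the numbers $a^{1/w}$, $w\in\mathbb N$, become dense in $[\alpha,\beta]$. The two kinds have costs $c^-+o(1)$ and $c^++o(1)$. The priority of a decoy is $1+\eta+o(1)$ times that of a useful term. All useful terms are false with probability $1/2+o(1)$, and

$$2z=2^{-(1+\eta)^2/\kappa}+o(1).$$

While the useful terms are untested, $q(v)\ge1/2-o(1)$. By Lemma 6.3, applied with $1/3$ in place of $\eta$, the tree $T_\infty$ evaluates all decoys first. Their total cost is $(1+\eta+o(1))L$. By Chebyshev's inequality, the probability of falsifying all of them while $I\le L+\log L$ is $o(1)$.

Let $t\le t^*$. By (9), with $\mu$-probability $1-o(1)$ the path in $T_t$ tests no useful term. Its leaf then has $z(l)\le1/2+o(1)$. Hence (1) gives $E(T_t)\ge z-o(1)$.

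For comparison, consider the tree that evaluates a $1-\eta$ fraction of the useful terms in turn, but stops if $I>(1-\eta/2)L$. It has depth $O(L)$ and at most $2^{(1-\eta/2)L}$ internal nodes at each depth. Its size is therefore at most $t^*/L$.

By Chebyshev's inequality, the bound on $I$ is exceeded with probability $o(1)$. Otherwise, an input drawn from $\mu$ reaches a leaf with $z/z(l)=2^{\eta-1}+o(1)$. By (1), the error of this tree is at most $2^{\eta-1}-z+o(1)$. Thus for $t^*/L\le t\le t^*$,

$$\epsilon_t\ge2^{-(1+\eta)^2/\kappa}-2^{\eta-1}-o(1).$$

Letting $\eta$ tend to zero sufficiently slowly proves the proposition. ∎

## C. Proof of Theorem 7.1

Let $L=\log t^*$. Choose $w$ with $L/8<2^w\le L/4$, and let $f$ have $k=\lfloor2^w\ln2\rfloor$ terms of width $w$. Then $z=1/2+o(1)$.

The number of tests needed to evaluate the terms in turn is dominated by a sum of $k$ independent geometric variables of mean 2. Since $2k<0.35L$, it exceeds $\lfloor L/2\rfloor$ with probability $o(1)$. Hence $OPT(t)=o(1)$ for $t\ge\sqrt{t^*}$.

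At any given node, BestFirst and TopDown choose a variable by the same rule. So the fully grown BestFirst tree has the structure in Lemma 5.2. The first nodes of all $j$-blocks have the same gain, which is less than $g_j$. Every later node of a $j$-block has gain at least $g_j$.

The gain of the first node also increases strictly with $j$. Indeed, for fixed $b$, expression (5) equals $\zeta\psi(b)+\zeta b\,\psi(u)/u$ with $u=\zeta b/(1-\zeta)$, and this increases with $\zeta=z_j$.

Consequently, once BestFirst starts a $j$-block, it splits every impure node below it before starting another $j$-block. For $j\le k/2$ and large $L$, this takes at least $w^{k/2}>t^*$ splits. So within $t^*$ iterations, it starts at most one $j$-block for each $j\le k/2$.

Take $j=\lfloor\sqrt L\rfloor$. An input drawn from $\mu$ reaches that block with probability at most $2^{1-j}/z=o(1)$. Otherwise its leaf has $z(l)\le z_j=1/2+o(1)$. By (1), BestFirst has error $1/2-o(1)$ at every iteration $t\le t^*$. Its excess error is therefore $1/2-o(1)$ for all $\sqrt{t^*}\le t\le t^*$, and averaging completes the proof. ∎
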